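\documentclass[3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{method}{Method}
\newdefinition{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Wt}{\widetilde{W}_{\omega}}
\newcommand{\Tt}{\widetilde{T}_{\omega}}
\newcommand{\St}{\widetilde{S}}
\newcommand{\HH}{\mathcal{H}_{\alpha,\omega}}
\newcommand{\MM}{\mathcal{M}_{\alpha,\omega}}
\newcommand{\NN}{\mathcal{N}_{\alpha,\omega}}

\begin{document}
\begin{frontmatter}
\title{A short proof of the optimal parameter theorem for the single-step
triangular splitting iteration method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The single-step triangular splitting (SSTS) iteration method of Wu and Li solves
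the real block form of $(W+iT)u=b$, where $W$ and $T$ are symmetric positive
semidefinite and have no common nonzero null vector. We give a short,
self-contained proof of their theorem on the optimal parameters and the optimal
convergence factor. Once the generalized eigenvalues are written as tangents of
angles, the optimality follows from one observation: a planar vector lying between
two others is a nonnegative combination of them. The original argument quotes a
separate minimization theorem, which controls only one of the two quantities in the
convergence factor. The present one needs no such theorem and gives the minimum over
both parameters jointly. It covers singular $W$ and $T$, and shows that the optimal
pair is unique unless $W$ and $T$ are linearly dependent.
\end{abstract}
\begin{keyword}
Two-by-two block system \sep Positive semidefinite \sep SSTS \sep
Optimal parameters \sep Eigenangles
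\MSC[2010] 65F10 \sep 65F50
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:1}
This paper concerns the block linear system
\begin{equation}\label{eq:system}
\mathcal{A}z=\begin{bmatrix}W&-T\\T&W\end{bmatrix}
\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}p\\q\end{bmatrix},
\qquad x,y,p,q\in\mathbb{R}^n,
\end{equation}
under the standing assumption that
\begin{equation}\label{eq:hyp}
W,T\in\mathbb{R}^{n\times n}\text{ are symmetric positive semidefinite and }
\mathrm{null}(W)\cap\mathrm{null}(T)=\{0\}.
\end{equation}
Its two block rows are the real and imaginary parts of the complex symmetric system
$(W+iT)u=b$, in which $u=x+iy$ and $b=p+iq$.

Several families of iterations exploit this structure. Axelsson and Kucherov
\cite{AK} reduced the problem to a real Schur complement system, and Bai et al.\
\cite{MHSS} introduced the modified Hermitian and skew-Hermitian splitting method.
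Salkuyeh et al.\ \cite{GSOR} applied generalized successive overrelaxation (GSOR) to
\eqref{eq:system}. Hezari et al.\ multiplied the complex system by $\omega-i$, with
$\omega>0$, before splitting it, and so obtained the preconditioned GSOR (PGSOR)
method \cite{PGSOR} and the scale-splitting method \cite{SCSP}. Li et al.\
\cite{SBTS} proposed a symmetric block triangular splitting, which Zhang et al.\
\cite{PSBTS} combined with the same multiplication.

Wu and Li \cite{WL} then introduced the single-step triangular splitting (SSTS)
iteration method, which has a relaxation parameter $\alpha$ in addition to $\omega$.
Their main result \cite[Theorem 3.6]{WL} gives the optimal values of both
parameters, with the convergence factor
\begin{equation*}
\frac{\mu_{\max}^2-\mu_{\min}^2}{2+\mu_{\min}^2+\mu_{\max}^2}.
\end{equation*}
Here $\mu_{\min}$ and $\mu_{\max}$ are the least and greatest moduli of the
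eigenvalues of $(\omega W+T)^{-1}(\omega T-W)$. For the choice of $\omega$ they
appeal to \cite[Theorem 1]{SCSP}, which supplies the minimizer of $\mu_{\max}$. That
minimizer was derived earlier in \cite[Lemma 2.4]{PGSOR}, for positive definite $W$,
by dividing the range of $\omega$ into three intervals, solving a quadratic
equation, and treating singular $T$ separately. Minimizing $\mu_{\max}$ is enough
for PGSOR, but for SSTS it leaves a step unproved. The factor above decreases as
$\mu_{\min}$ grows, and $\mu_{\min}$ also depends on $\omega$. Indeed, the best
$\omega$ for $\mu_{\max}$ can be a worst one for $\mu_{\min}$; see
Example~\ref{ex:1}.

Here we prove the theorem of Wu and Li by minimizing the convergence factor itself.
The single line \eqref{eq:key} below replaces both the quoted minimization theorem
and the missing step. Apart from elementary algebra, we use only the spectral theorem
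for symmetric matrices and the spectral radius criterion for stationary iterations.
The method and the parameter formulas are those of \cite{WL,PGSOR}. Describing a
definite matrix pair by angles is classical \cite{Stewart}, and $\alpha$ is chosen,
as in \cite{WL}, by the usual balancing argument for Richardson's iteration
\cite[Chapter 4]{Saad}. Our contribution is the argument for $\omega$ and the
uniqueness statement that comes with it.

Section~\ref{sec:2} recalls the SSTS iteration method, and Section~\ref{sec:3}
contains all the proofs. Two examples are worked out in Section~\ref{sec:4}, and
Section~\ref{sec:5} concludes.

\section{The SSTS iteration method}\label{sec:2}
For $\omega>0$ put
\begin{equation*}
\Wt=\omega W+T,\qquad \Tt=\omega T-W,\qquad
\widetilde p=\omega p+q,\qquad \widetilde q=\omega q-p .
\end{equation*}
Multiplication of the complex system by $\omega-i$ turns \eqref{eq:system} into an
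equivalent system with right-hand side $(\widetilde p,\widetilde q)$. For
$\alpha>0$, its coefficient matrix is split as
\begin{equation*}
\widetilde{\mathcal A}=\begin{bmatrix}\Wt&-\Tt\\ \Tt&\Wt\end{bmatrix}
=\begin{bmatrix}\Wt&O\\ \Tt&\alpha\Wt\end{bmatrix}
-\begin{bmatrix}O&\Tt\\O&(\alpha-1)\Wt\end{bmatrix}=:\MM-\NN .
\end{equation*}

\begin{method}[The SSTS iteration method \cite{WL}]
Fix $\alpha,\omega>0$ and $x^{(0)},y^{(0)}\in\mathbb{R}^n$. For $k=0,1,2,\dots$,
solve
\begin{equation*}
\begin{cases}
\Wt x^{(k+1)}=\Tt y^{(k)}+\widetilde p,\\
\alpha\Wt y^{(k+1)}=(\alpha-1)\Wt y^{(k)}-\Tt x^{(k+1)}+\widetilde q.
\end{cases}
\end{equation*}
\end{method}

The matrix $\Wt$ is positive definite by Lemma~\ref{lem:angles} below. With
$\St=\Wt^{-1}\Tt$, the iteration matrix is
\begin{equation}\label{eq:H}
\HH=\MM^{-1}\NN=\begin{bmatrix}O&\St\\O&I-\frac1\alpha(I+\St^2)\end{bmatrix},
\end{equation}
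as one checks by multiplying on the left by $\MM$.

\section{Convergence discussion and optimal parameters}\label{sec:3}
Let $\eta_{\min}$ and $\eta_{\max}$ be the extreme eigenvalues of the problem
$Tv=\eta Wv$, where, as usual, a nonzero null vector of $W$ belongs to the
eigenvalue $\eta=\infty$. We need one lemma, which is the standard description of a
definite pair by angles.

\begin{lemma}\label{lem:angles}
Assume \eqref{eq:hyp}. There are angles
$0\le\theta_1\le\dots\le\theta_n\le\pi/2$ such that the eigenvalues of $Tv=\eta Wv$
are $\tan\theta_j$. For $\omega=\cot\varphi$ with $0<\varphi<\pi/2$, the matrix
$\Wt$ is positive definite and the eigenvalues of $\St$ are
$\mu_j=\tan(\theta_j-\varphi)$. In particular,
\begin{equation}\label{eq:c}
1+\mu_j^2=\frac{1}{c_j(\varphi)^2},\qquad\text{where}\quad
c_j(\varphi)=\cos(\theta_j-\varphi)>0 .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $B=W+T$ is positive definite, because $v^{\top}Bv=0$ forces $Wv=Tv=0$.
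Choose an orthogonal $Q$ that diagonalizes $B^{-1/2}TB^{-1/2}$, and let
$X=B^{-1/2}Q$. Then $X^{\top}WX$ and $X^{\top}TX$ are nonnegative diagonal matrices
with sum $I$. After rescaling and reordering the columns of $X$, we therefore have
\begin{equation*}
X^{\top}WX=\diag(\cos\theta_j),\qquad X^{\top}TX=\diag(\sin\theta_j),
\end{equation*}
which gives the first assertion. By the addition formulas,
\begin{equation*}
X^{\top}\Wt X=\frac{\diag(\cos(\theta_j-\varphi))}{\sin\varphi},\qquad
X^{\top}\Tt X=\frac{\diag(\sin(\theta_j-\varphi))}{\sin\varphi}.
\end{equation*}
The first matrix is positive definite since $|\theta_j-\varphi|<\pi/2$, and it
follows that $X^{-1}\St X=\diag(\tan(\theta_j-\varphi))$.
\end{proof}

Write $\mu_{\min}=\min_j|\mu_j|$ and $\mu_{\max}=\max_j|\mu_j|$; both depend on
$\omega$. The spectrum and the convergence domain \cite[Theorems 3.4 and 3.5]{WL}
can be read off from \eqref{eq:H}.

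\begin{theorem}\label{thm:conv}
Assume \eqref{eq:hyp} and let $\alpha,\omega>0$. The eigenvalues of $\HH$ consist of
$n$ zeros and the numbers $1-(1+\mu_j^2)/\alpha$, $j=1,\dots,n$. Its spectral radius
is
\begin{equation}\label{eq:rho}
\rho(\HH)=\max\left\{1-\frac{1+\mu_{\min}^2}{\alpha},\
\frac{1+\mu_{\max}^2}{\alpha}-1\right\}.
\end{equation}
The SSTS iterates converge to the solution of \eqref{eq:system} from every starting
vector exactly when $\alpha>(1+\mu_{\max}^2)/2$.
\end{theorem}

\begin{proof}
The eigenvalues are those of the two diagonal blocks in \eqref{eq:H}. None equals
$1$, so $\widetilde{\mathcal A}=\MM(I-\HH)$ is nonsingular. The entries in
\eqref{eq:rho} are the largest eigenvalue of the second block and the negative of
its smallest one, which proves \eqref{eq:rho}. The first entry is always less than
$1$, and the second is less than $1$ exactly when $2\alpha>1+\mu_{\max}^2$.
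\end{proof}

We come to the main theorem. Parts (i) and (ii) are \cite[Theorem 3.6]{WL}. Part
(iii) adds uniqueness and settles the cases $W=O$ and $T=O$, in which formula
\eqref{eq:omega} yields no positive real number.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}.
\begin{itemize}
\item[(i)] For each $\omega>0$, the unique $\alpha>0$ minimizing $\rho(\HH)$, and
the minimum value, are
\begin{equation}\label{eq:alpha}
\alpha(\omega)=\frac{2+\mu_{\min}^2+\mu_{\max}^2}{2},\qquad
\rho(\mathcal H_{\alpha(\omega),\omega})
=\frac{\mu_{\max}^2-\mu_{\min}^2}{2+\mu_{\min}^2+\mu_{\max}^2}.
\end{equation}
\item[(ii)] If $W\ne O$ and $T\ne O$, the minimum of $\rho(\HH)$ over all
$\alpha,\omega>0$ is attained at
\begin{equation}\label{eq:omega}
\omega_{opt}=\frac{1-\eta_{\min}\eta_{\max}
+\sqrt{(1+\eta_{\min}^2)(1+\eta_{\max}^2)}}{\eta_{\min}+\eta_{\max}},
\qquad \alpha_{opt}=\alpha(\omega_{opt}),
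\end{equation}
and its value is given by \eqref{eq:alpha} with $\omega=\omega_{opt}$. When
$\eta_{\max}=\infty$, the formula for $\omega_{opt}$ stands for its limit
$\sqrt{1+\eta_{\min}^2}-\eta_{\min}$.
\item[(iii)] If $\eta_{\min}<\eta_{\max}$, no other pair is optimal. If
$\eta_{\min}=\eta_{\max}$, that is, if $W$ and $T$ are linearly dependent, then
$\rho(\mathcal H_{\alpha(\omega),\omega})=0$ for every $\omega>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The first entry in \eqref{eq:rho} is strictly increasing in $\alpha$ and the
second is strictly decreasing. Their maximum is thus least precisely where they
agree, which gives \eqref{eq:alpha}.

\smallskip
(ii) Write $\omega=\cot\varphi$ with $0<\varphi<\pi/2$. By \eqref{eq:c} and
\eqref{eq:alpha},
\begin{equation*}
\rho(\mathcal H_{\alpha(\omega),\omega})=\frac{r(\varphi)^2-1}{r(\varphi)^2+1},
\qquad\text{where}\quad
r(\varphi)=\frac{\max_jc_j(\varphi)}{\min_jc_j(\varphi)},
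\end{equation*}
so we have to minimize $r$. Let $\varphi_*=(\theta_1+\theta_n)/2$, which lies in
$(0,\pi/2)$ because $W$ and $T$ are nonzero. At $\varphi_*$ the smallest of the
$c_j$ is $c_1=c_n$. Fix an index $\ell$ for which $c_\ell(\varphi_*)$ is the largest.

Since $\theta_1\le\theta_\ell\le\theta_n$ and $\theta_n-\theta_1<\pi$, there are
$\beta,\gamma\ge0$ with
$e^{i\theta_\ell}=\beta e^{i\theta_1}+\gamma e^{i\theta_n}$. Multiplying by
$e^{-i\varphi}$ and taking real parts, we obtain for every $\varphi\in(0,\pi/2)$
\begin{equation}\label{eq:key}
\max_jc_j(\varphi)\ \ge\ c_\ell(\varphi)\ =\
\beta c_1(\varphi)+\gamma c_n(\varphi)\ \ge\ (\beta+\gamma)\min_jc_j(\varphi).
\end{equation}
Both inequalities are equalities at $\varphi_*$. Hence
$r(\varphi)\ge\beta+\gamma=r(\varphi_*)$, and an optimal $\omega$ is
\begin{equation*}
\cot\varphi_*=\frac{1+\cos(\theta_1+\theta_n)}{\sin(\theta_1+\theta_n)}
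=\frac{1+\cos\theta_1\cos\theta_n-\sin\theta_1\sin\theta_n}
{\sin\theta_1\cos\theta_n+\cos\theta_1\sin\theta_n}.
\end{equation*}
For $\theta_n<\pi/2$, dividing numerator and denominator by
$\cos\theta_1\cos\theta_n$ gives \eqref{eq:omega}. For $\theta_n=\pi/2$, the quotient
is $\sec\theta_1-\tan\theta_1$, which is the stated limit.

\smallskip
(iii) Let $\theta_1<\theta_n$ and $\varphi\ne\varphi_*$, so that
$c_1(\varphi)\ne c_n(\varphi)$. If $\beta\gamma>0$, the last inequality in
\eqref{eq:key} is strict. If $\beta\gamma=0$, then
$\beta+\gamma=|e^{i\theta_\ell}|=1<r(\varphi)$. Either way
$r(\varphi)>r(\varphi_*)$, and uniqueness follows from (i). If $\theta_1=\theta_n$,
all the $\mu_j$ coincide and the factor in \eqref{eq:alpha} vanishes.
\end{proof}

\begin{remark}
The minimization result of \cite{PGSOR,SCSP} was not used, but it is visible in
Lemma~\ref{lem:angles}: the number $\mu_{\max}=\tan(\max_j|\theta_j-\varphi|)$ is
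least when $\varphi$ is the midpoint of $[\theta_1,\theta_n]$.
\end{remark}

\begin{remark}
For finite $\eta_j=\tan\theta_j$, equation \eqref{eq:c} reads
$1+\mu_j^2=(1+\omega^2)(1+\eta_j^2)/(\omega+\eta_j)^2$. Up to scaling, the same
rational function underlies the condition number bounds of Axelsson and Kucherov
\cite{AK}; see also \cite{Ax}. The use of three extremal points in \eqref{eq:key} is
in the spirit of Chebyshev's alternation criterion. It works directly on the finite
spectrum, wherever the interior eigenvalues lie.
\end{remark}

Finally, we record what the two theorems say about $\MM$ as a preconditioner;
compare \cite[Corollary 3.7]{WL}. For positive definite $W$, the bound on
$\mu_{\max}$ used here appears in the proof of \cite[Corollary 2.2]{PGSOR}.

\begin{corollary}\label{cor:prec}
Assume \eqref{eq:hyp} and let $\alpha,\omega>0$. The eigenvalues of
$\MM^{-1}\widetilde{\mathcal A}$ consist of $n$ ones and the numbers
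$(1+\mu_j^2)/\alpha$. If $W$ and $T$ are nonzero and the parameters are those of
\eqref{eq:omega}, then $\rho(\HH)\le1/3$ and all these eigenvalues lie in
$[2/3,4/3]$.
\end{corollary}

\begin{proof}
We have $\MM^{-1}\widetilde{\mathcal A}=I-\HH$, so Theorem~\ref{thm:conv} gives the
eigenvalues. At the optimum $|\theta_j-\varphi_*|\le\pi/4$, whence $\mu_{\max}\le1$
and the factor in \eqref{eq:alpha} is at most $1/3$.
\end{proof}

\section{Numerical examples}\label{sec:4}
The following examples are computed exactly and serve only as illustrations.

\begin{example}\label{ex:1}
Take $W=\diag(2,1,1)$ and $T=\diag(1,1,2)$. The generalized eigenvalues are
$1/2,1,2$, so $\omega_{opt}=1$. Table~\ref{tab:1} shows that $\mu_{\min}$ takes its
least favorable value, zero, at $\omega_{opt}$. Moving to $\omega=3/4$ or $4/3$
improves $\mu_{\min}$ and worsens $\mu_{\max}$, so monotonicity in the two quantities
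separately cannot decide the comparison. Inequality \eqref{eq:key} decides it for
all $\omega$ at once. Here $\ell=2$ and $\beta=\gamma=\sqrt{10}/6$, so $r^2\ge10/9$
and the convergence factor is never below $1/19$.
\end{example}

\begin{table}[ht]
\centering
\caption{The best $\alpha$ and the resulting convergence factor in
Example~\ref{ex:1}}\label{tab:1}
\begin{tabular}{cccccc}
\hline
$\omega$&$(\mu_1,\mu_2,\mu_3)$&$\mu_{\min}$&$\mu_{\max}$&$\alpha(\omega)$&
$\rho(\mathcal H_{\alpha(\omega),\omega})$\\ \hline
$3/4$&$(-1/2,\,-1/7,\,2/11)$&$1/7$&$1/2$&$445/392$&$9/89$\\
$1$&$(-1/3,\,0,\,1/3)$&$0$&$1/3$&$19/18$&$1/19$\\
$4/3$&$(-2/11,\,1/7,\,1/2)$&$1/7$&$1/2$&$445/392$&$9/89$\\ \hline
\end{tabular}
\end{table}

\begin{example}
The singular matrices $W=\diag(1,1,0)$ and $T=\diag(0,1,1)$ satisfy \eqref{eq:hyp},
and their angles are $0,\pi/4,\pi/2$. Thus $\omega_{opt}=1$, the corresponding
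$\mu_j$ are $-1,0,1$, and $\alpha_{opt}=3/2$. The optimal convergence factor is
$1/3$, so the bound in Corollary~\ref{cor:prec} is attained.
\end{example}

\section{Conclusion}\label{sec:5}
Under \eqref{eq:hyp}, the parameter $\omega=\cot\varphi$ shifts every angle of the
pair $(W,T)$ by $\varphi$. After $\alpha$ has been optimized, the SSTS convergence
factor depends only on the ratio of the largest to the smallest cosine of the shifted
angles. For nonzero $W$ and $T$, one linear relation among three of these cosines
shows that the ratio is least when $\varphi$ bisects the extreme angles. This proves
that the parameters of Wu and Li are jointly optimal, and they are the only optimal
ones when $W$ and $T$ are linearly independent.

\begin{thebibliography}{99}
\bibitem{AK}
O.~Axelsson, A.~Kucherov, Real valued iterative methods for solving complex
symmetric linear systems, Numer. Linear Algebra Appl. 7 (2000) 197--218.

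\bibitem{MHSS}
Z.-Z.~Bai, M.~Benzi, F.~Chen, Modified HSS iteration methods for a class of complex
symmetric linear systems, Computing 87 (2010) 93--111.

\bibitem{GSOR}
D.~K.~Salkuyeh, D.~Hezari, V.~Edalatpour, Generalized SOR iterative method for a
class of complex symmetric linear system of equations, Int. J. Comput. Math. 92
(2015); arXiv:1403.5902.

\bibitem{PGSOR}
D.~Hezari, V.~Edalatpour, D.~K.~Salkuyeh, Preconditioned GSOR iterative method for a
class of complex symmetric system of linear equations, Numer. Linear Algebra Appl.
22 (2015) 761--776. Statement numbers refer to arXiv:1410.2375.

\bibitem{SCSP}
D.~Hezari, D.~K.~Salkuyeh, V.~Edalatpour, A new iterative method for solving a class
of complex symmetric system of linear equations, Numer. Algorithms 73 (2016).

\bibitem{SBTS}
X.-A.~Li, W.-H.~Zhang, Y.-J.~Wu, On symmetric block triangular splitting iteration
method for a class of complex symmetric system of linear equations, Appl. Math.
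Lett. 79 (2018) 131--137.

\bibitem{PSBTS}
J.~Zhang, Z.~Wang, J.~Zhao, Preconditioned symmetric block triangular splitting
iteration method for a class of complex symmetric linear systems, Appl. Math. Lett.
86 (2018) 95--102.

\bibitem{WL}
J.~Wu, X.-A.~Li, Single-step triangular splitting iteration method for a class of
two-by-two block linear system, arXiv:2005.09835 (2020).

\bibitem{Stewart}
G.~W.~Stewart, Perturbation bounds for the definite generalized eigenvalue problem,
Linear Algebra Appl. 23 (1979) 69--85.

\bibitem{Saad}
Y.~Saad, Iterative Methods for Sparse Linear Systems, 2nd ed., SIAM, Philadelphia,
2003.

\bibitem{Ax}
O.~Axelsson, Preconditioning of two-by-two block matrix systems with square matrix
blocks, with applications, Appl. Math. 62 (2017) 537--559.
\end{thebibliography}
\end{document}
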